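# Chance Constrained Collision Avoidance for Fleets With I.I.D. Disturbances: Worst-Case Risk and Repeated Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment based methods for collision avoidance charge each pair of vehicles for its own worst-case disturbance distribution. When disturbances are independent and identically distributed across vehicles, one distribution has to serve for all pairs. We determine what this restriction is worth for open-loop control, with collisions checked at the sampling instants. Under a bound on one moment, the worst-case collision probability is governed by how often a relative position is repeated in the formation. We give a convex function of the nearest neighbor distances that must be small for the risk to be small. Conversely, if the vehicles are at least four collision radii apart, it bounds the risk after a small fixed displacement of each vehicle. The constants do not depend on the fleet size. For fixed variance, collision radius and risk level at most $1/10$, the smallest cube in $\mathbb R^3$ that safely holds $n$ vehicles has side of order $n^{8/15}$, and we locate the asymptotic constant within a factor of $1.33$. A cubic grid needs at least order $n^{5/6}$, and pairwise Cantelli bounds need at least order $n$. When samples replace the moment bound and space is ample, the sample size needed for a guarantee averaged over the data does not grow with $n$.

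## I. Introduction

Satellite clusters and aerial swarms are often built from copies of one vehicle. Their disturbances may then be modeled by a single distribution, even when little is known about it. A planner must keep the probability of any collision below a threshold, and the number of pairs that can collide is quadratic in the size of the fleet.

The usual approach divides the risk among individual constraints with Boole's inequality [2]. Multi-vehicle versions use moment bounds [3], [4] or Gaussian models [5]. Priore and Oishi [1] apply a sample version of Cantelli's inequality to the squared distance of each pair and obtain a difference-of-convex program. With $N_s$ samples, each pair consumes more than $1/(N_s+1)$ of the risk. Their method allows a different distribution for every vehicle, although the three satellites in their collision avoidance example share one.

This suggests a question: *how closely can vehicles fly, and how many samples do they need, when the unknown distribution is the same for all of them?* A rare displacement endangers only the pairs whose relative position is close to that displacement. A regular formation exposes many pairs to one displacement, while an irregular formation need not.

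Sets with few repeated differences are known as Sidon sets or Golomb rulers [8], [9]. The closest combinatorial work concerns integer rulers in which the allowed number of repetitions grows with the distance, linearly [10] or polynomially [11]. These are discrete analogues of the one-dimensional case of Section IV-A, and we claim no novelty for the exponent in that case. We are not aware of an earlier connection between these sets and worst-case collision risk.

The main contribution is a *characterization of achievable collision risk by nearest neighbor distances*, up to constants independent of the number of vehicles (Theorem 2). Its lower bound holds for every formation. Its upper bound holds after a small displacement of any formation whose vehicles are four collision radii apart. We also obtain the order of the smallest safe formation in every dimension, and the order of the sample size for deterministic single-step planners. Three tools are borrowed: the parabola construction of Erdős and Turán [8], the exchangeability argument behind sample Chebyshev inequalities [6], [7], and a use of the local lemma in the style of frugal coloring [12].

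Section II sets up the problem. Section III gives the risk bounds and the resulting reformulation. Section IV applies them to a fleet in a cube, and Section V concludes.

## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

Positions lie in $\mathbb R^q$, and $p>0$ is the order of the available moment. Positive constants $c,C,c_0,C_0$ depend only on $p$ and $q$, and $\asymp$ denotes equality up to such constants. The Euclidean norm is $\|\cdot\|$, the open ball is $\mathbb B(v,r)$, and $\omega_q$ is the volume of the unit ball. For $\delta\in\mathbb R^n$, we write $\delta_{(m)}$ for its $m$th smallest entry and $\bar\delta_m$ for the mean of its $m$ smallest entries.

### B. Problem Formulation

As in [1], $n\ge2$ vehicles follow

$$x_i(k+1)=Ax_i(k)+Bu_i(k)+w_i(k)$$

for $N$ steps from known initial states. The stacked input and disturbance of vehicle $i$ are $U_i$ and $W_i$. Its position is

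$$Sx_i(k)=z_i(k)+\xi_i(k),$$

where the nominal position $z_i(k)$ is affine in $U_i$ and the error $\xi_i(k)$ is linear in $W_i$. A *collision* occurs if $\|S(x_i(k)-x_j(k))\|<r$ for some $i\ne j$ and $1\le k\le N$.

**Assumption 1.** The vectors $W_1,\dots,W_n$ are independent and identically distributed. Atoms and dependence across time are allowed.

**Assumption 2.** The matrix $SB$ has rank $q$.

The linear part $H$ of the map $U_i\mapsto(z_i(1),\dots,z_i(N))$ is block triangular with diagonal blocks $SB$. Hence it has a right inverse $H^+$. Likewise, $W_i\mapsto(\xi_i(1),\dots,\xi_i(N))$ is onto, so every distribution of position errors can occur.

Except where samples are used, all that is known about the distribution is

$$\mathbb E\|\xi_1(k)-\xi_2(k)\|^p\le2\sigma_k^p,\qquad 1\le k\le N, \tag{1}$$

with $\sigma_k>0$. For $p=2$, this says that the covariance of $\xi_i(k)$ has trace at most $\sigma_k^2$.

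**Problem 1.** Minimize a convex cost $J(U_1,\dots,U_n)$ over $U_i\in\mathcal U_i$, subject to a collision probability of at most $\gamma$ for every distribution satisfying (1).

The polytopes $\mathcal U_i$ collect input bounds and any linear target set constraints. Throughout, $0<\gamma\le1/10$.

Most of the analysis concerns one time step, and then we drop $k$. A *formation* is a list $z=(z_1,\dots,z_n)$ of distinct points. The *clearance* of vehicle $i$ is $d_i=\min_{j\ne i}\|z_i-z_j\|$. We write $\operatorname{Risk}(z)$ for the supremum of the collision probability under Assumption 1 and (1).

**Definition 1 (Multiplicity).** For $v\in\mathbb R^q$, let

$$\rho_z(v)=\#\{(i,j):i\ne j,\ \|z_i-z_j-v\|<r\}.$$

Let $\kappa(z)$ be the least constant such that $\rho_z(v)\le\kappa(z)\|v\|^p$ for all $v$, or $\infty$ if there is none.

## III. Methods

We first express the risk through multiplicities. We then replace multiplicities with clearances, which are easier to optimize.

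### A. Establishing Fleet Bounds

The following is a Chebyshev inequality for the whole fleet. Its proof is in Appendix A.

**Theorem 1.** *Every formation satisfies $\operatorname{Risk}(z)\le\sigma^p\kappa(z)$. If $d_{(1)}\ge2r$ and $\beta=2\sigma^p/(d_{(1)}-r)^p\le1/16$, then*

$$1-\beta\ \le\ \frac{\operatorname{Risk}(z)}{1-e^{-\sigma^p\kappa(z)}}\ \le\ 1+6\beta .$$

Our lower bounds on risk all use rare displacements.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent, each zero with probability at least $1-\theta\ge1/2$. Suppose each vehicle $j$ in a set $I$ has a partner $i(j)\ne j$ and a vector $v_j\neq0$ with $\|z_{i(j)}-z_j-v_j\|<r$. Put $\Theta=\sum_{j\in I}\mathbb P(\xi_j=v_j)$. Then*

$$\mathbb P(\text{collision})\ge(1-\theta)(1-e^{-\Theta})\ge0.3\min\{1,\Theta\}. \tag{2}$$

*In particular, if $m$ vehicles have partners for a common vector $v$ with $0<\|v\|\le t$, then*

$$\operatorname{Risk}(z)\ge\tfrac17\min\{1,m\sigma^p/t^p\}. \tag{3}$$

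*Proof.* With probability at least $1-e^{-\Theta}$, some $j\in I$ has $\xi_j=v_j$. Condition on the first such index. This reveals at most that its partner's error avoids one nonzero value. The partner's error is therefore zero with conditional probability at least $1-\theta$, and then the two collide.

For (3), let every error equal $v$ with probability $\theta=\min\{1/2,\sigma^p/t^p\}$ and zero otherwise. This distribution satisfies (1). ∎

### B. Clearance Based Collision Avoidance Constraints

For a vector $\delta$ with positive entries, define

$$\Phi(\delta)=\max\left\{\frac1{\bar\delta_1^{\,p}},\ \max_{1\le m\le n}\frac{m\,r^q}{\bar\delta_m^{\,p+q}}\right\}.$$

Each $\bar\delta_m$ is a minimum of linear functions, so $\Phi$ is convex.

**Theorem 2.** *(a) With $c_0=2^{-p-q}/e$, every formation satisfies*

$$\operatorname{Risk}(z)\ge\tfrac17\min\{1,c_0\sigma^p\Phi(d)\}.$$

*(b) Let $4r\le\delta_i\le d_i$ for all $i$, and let $0<\eta\le1/4$. There is a formation $y$ with $\|y_i-z_i\|\le\eta\delta_i$ and $\kappa(y)\le C_0\eta^{-q}\Phi(\delta)$. Consequently,*

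$$\operatorname{Risk}(y)\le C_0\eta^{-q}\sigma^p\Phi(\delta).$$

*Proof of (a).* If $d_{(1)}<r$, zero disturbance gives a collision. Suppose $d_{(1)}\ge r$. Applying (3) to a closest pair gives $\operatorname{Risk}(z)\ge\frac17\min\{1,\sigma^p/d_{(1)}^p\}$.

Next take the $m$ vehicles of smallest clearance, and let $i(j)$ be a nearest neighbor of $j$. The $m$ balls $\mathbb B(z_{i(j)}-z_j,r)$ lie in $\mathbb B(0,2d_{(m)})$ and miss the origin. By comparison of volumes, some $v$ belongs to at least $m(r/2d_{(m)})^q$ of them. Thus (3) gives

$$\operatorname{Risk}(z)\ge\tfrac17\min\{1,2^{-p-q}\sigma^pF\},\qquad F=\max\Big\{d_{(1)}^{-p},\ \max_m mr^qd_{(m)}^{-p-q}\Big\}.$$

With $a=1/(p+q)$, we have $d_{(j)}\ge(jr^q/F)^a$. Averaging over $j\le m$ gives $\bar d_m\ge(mr^q/F)^a/(1+a)$. Hence $\Phi(d)\le(1+a)^{1/a}F\le eF$. ∎

Part (b) is proved in Appendix B, with a randomized algorithm that finds $y$ in expected polynomially many arithmetic operations. The output is one fixed formation, and its bound holds even when the distribution is chosen with knowledge of $y$.

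Both the displacement and the factor $\eta^{-q}$ are needed. Consider a full cubic grid of spacing $b$, with $r/\eta\le b\le rn^{1/q}$, so that $\Phi(d)=nr^q/b^{p+q}$. After displacements of at most $\eta b$, at least $n/2$ neighbor differences remain within $2\eta b$ of $(b,0,\dots,0)$. The same volume comparison gives a risk of at least $c\min\{1,\eta^{-q}\sigma^p\Phi(d)\}$.

### C. Bounds From Sample Statistics

Now drop (1). Suppose we have $N_s\ge1$ pairs of disturbance samples, with all $2N_s$ samples independent of one another and of the $W_i$. Let $D^{[l]}(k)$ be the difference of the position errors in pair $l$, and put

$$\hat\sigma_k^p=\frac1{2N_s}\sum_{l=1}^{N_s}\|D^{[l]}(k)\|^p .$$

A *planner* is a measurable function of the samples that returns a controller or declines. It *fails* if it returns a controller and a collision occurs.

**Theorem 3.** *Fix $g_k,\varepsilon_k\ge0$ before sampling. Suppose every returned controller satisfies, for all $k$,*

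$$\max_v\rho_{z(k)}(v)\le g_k,\qquad \kappa(z(k))<\infty,\qquad \hat\sigma_k^p\,\kappa(z(k))\le\varepsilon_k .$$

*Then, under Assumption 1 and with no moment assumption,*

$$\mathbb P(\text{failure})\le\sum_{k=1}^N\frac{g_k/2+N_s\varepsilon_k}{N_s+1}.$$

*Proof.* By Boole's inequality it suffices to treat one step. Let $D^{[0]}$ be a fresh copy of $\xi_2-\xi_1$. Every ordered pair has this error distribution, so for a fixed formation

$$\sum_{i<j}\mathbb P(i\text{ and }j\text{ collide})=\tfrac12\,\mathbb E\,\rho_z(D^{[0]}). \tag{4}$$

Put $X_l=\|D^{[l]}\|^p$ and $T=\sum_{l\ge1}X_l$. Any returned formation satisfies

$$\rho_z(D^{[0]})\,(X_0+T)\le gX_0+\kappa(z)X_0T\le(g+2N_s\varepsilon)X_0 .$$

Also $\rho_z(0)=0$. By exchangeability, $\mathbb E[X_0/(X_0+T)]\le1/(N_s+1)$, where $0/0=0$. Apply (4) conditionally on the samples and take expectations. ∎

As in the concentration inequality of [1], the probability is taken jointly over the samples and the future disturbances. The controller may be optimized on the same samples.

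### D. Difference-of-Convex Programming

**Reformulation 1.** Given $\tau>0$ and $0\le\eta\le1/4$, minimize $J$ over the inputs and variables $\delta_i(k)$, subject to

$$
\begin{aligned}
&4r\le\delta_i(k)\le\|z_i(k)-z_j(k)\| &&\text{for all }k\text{ and }i\ne j,\\
&\textstyle\sum_k\sigma_k^p\,\Phi(\delta(k))\le\tau,\\
&U_i+H^+e\in\mathcal U_i &&\text{whenever }\|e(k)\|\le\eta\delta_i(k)\text{ for all }k .
\end{aligned}
$$

The last line gives one linear inequality in $(U_i,\delta_i)$ for each inequality defining $\mathcal U_i$. The distance constraints are the only nonconvex ones, and the convex-concave procedure [13] applies to them as a local method. The biconvex product of risk allocation and control that appears in [1] is absent.

**Lemma 2.** *(a) Every feasible controller for Problem 1 with nominal separation at least $4r$ is feasible for Reformulation 1 with $\tau=8\gamma/c_0$ and $\eta=0$.*

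*(b) Every feasible point of Reformulation 1 with $\eta>0$ and $\tau=\eta^q\gamma/C_0$ yields a feasible controller $U'$ for Problem 1 with*

$$\|U_i'-U_i\|\le\eta\|H^+\|\Big(\sum_k\delta_i(k)^2\Big)^{1/2}.$$

*Proof.* For (a), choose nearly worst-case position errors independently at each step. This gives $1-\gamma\le\prod_k(1-\operatorname{Risk}(z(k)))$. Hence

$$\sum_k\operatorname{Risk}(z(k))\le-\ln(1-\gamma)\le\tfrac87\gamma<\tfrac17 .$$

Apply Theorem 2(a) and set $\delta(k)=d(k)$.

For (b), apply Theorem 2(b) at each step and set $U_i'=U_i+H^+(y_i-z_i)$, with positions stacked over time. Then sum the risks. ∎

## IV. Results

We apply these bounds analytically to a fleet whose nominal positions must lie in a cube of side $R$ at one time step. Both applications use the following version of the Erdős–Turán construction.

**Lemma 3.** *Let $P$ be an odd prime with $P^q\ge n$, and let $b\ge4r$. There is an explicit formation in $[0,Pb]^q$ with*

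$$\max_v\rho_z(v)\le g:=\lceil8Pr/b\rceil^q,\qquad\kappa(z)\le g\,(2/b)^p .$$

*Proof.* Choose a basis to identify the field $\mathbb F_{P^q}$ with $\{0,\dots,P-1\}^q$, writing $[x]$ for the coordinate vector of $x$. Use any $n$ of the points

$$z_x=b\left([x]+\frac{[x^2]}{4P}\right).$$

Suppose $x\ne y$ and $\|z_x-z_y-v\|<r$. Each coordinate of $[x]-[y]$ differs from that of $v/b$ by less than $1/2$. Thus $v$ determines this integer vector, and with it $h=x-y\ne0$.

The integer vector $[x^2]-[y^2]$ then lies in a fixed open cube of side $8Pr/b$, which leaves at most $g$ choices. Each choice determines $y$ through $x^2-y^2=2hy+h^2$. Finally, the points are at least $3b/4$ apart, so $\rho_z(v)=0$ for $\|v\|\le b/2$. ∎

By Bertrand's postulate, we may take $P\le4n^{1/q}$.

### A. Disturbance With a Known Moment Bound

Let $R^*$ be the infimum of the sides of cubes that contain a formation with $\operatorname{Risk}(z)\le\gamma$.

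**Theorem 4.** *For all $n\ge2$, $r,\sigma>0$ and $\gamma\le1/10$,*

$$R^*\asymp n^{1/q}\max\left\{r,\ \frac{\sigma}{\gamma^{1/p}},\ \Big(\frac{n\,r^q\sigma^p}{\gamma}\Big)^{1/(p+q)}\right\}. \tag{5}$$

*For $q=3$ and $p=2$, put $\Gamma=-\ln(1-\gamma)$ and $\Lambda=(\omega_3nr^3\sigma^2/\Gamma)^{1/5}$. With $r,\sigma,\gamma$ fixed,*

$$0.94\le\liminf_{n\to\infty}\frac{R^*}{n^{1/3}\Lambda}\le\limsup_{n\to\infty}\frac{R^*}{n^{1/3}\Lambda}\le\frac54 . \tag{6}$$

*Proof.* The formation of Lemma 3 has risk at most $C\sigma^pb^{-p}\max\{1,n(r/b)^q\}$. Taking $b$ to be a large constant times the maximum in (5) proves the upper bound.

For the lower bound, put $m=\lceil n/2\rceil$. At least $n/2$ vehicles have clearance at least $d_{(m)}$. The balls of radius $d_{(m)}/2$ about them are disjoint and lie in a cube of side $(1+\sqrt q)R$. Therefore

$$R\ge c\,n^{1/q}d_{(m)} . \tag{7}$$

A safe formation has $d_{(1)}\ge r$ and, by Theorem 2(a), $\sigma^p\Phi(d)\le C\gamma$. So $d_{(m)}$ is at least a constant times each term in the maximum. Appendix C proves (6). ∎

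We compare (5) with three alternatives.

*1) Cubic grids.* In a full grid of spacing $b$, at least $n/2$ vehicles have a partner at offset $(b,0,\dots,0)$. By (3), safety requires

$$R\ge c\,\sigma\,n^{1/q}(n/\gamma)^{1/p}. \tag{8}$$

*2) Methods that do not use the common distribution.* For $n\ge3$, (8) also holds for every formation that is safe for all independent centered errors with $\mathbb E\|\xi_i-\xi_j\|^p\le2\sigma^p$. To see this, let $v_j$ point from $z_j$ to a nearest neighbor. Give $\xi_j$ mass $\frac12\min\{\frac12,(\sigma/2d_j)^p\}$ at each of $\pm v_j$, and put the rest at zero. The moment bounds hold because $\|a-a'\|^p\le2^p(\|a\|^p+\|a'\|^p)$. With $m=\lceil n/2\rceil\ge2$, (2) gives

$$\tfrac m2\min\{\tfrac12,(\sigma/2d_{(m)})^p\}\le\gamma/0.3\le\tfrac13 .$$

The minimum must equal its second argument, and (7) gives (8). Thus no improvement of the pairwise bounds or of the risk allocation can beat (8) while remaining valid for these errors.

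*3) Pairwise Cantelli bounds.* Take the reformulation of [1] with exact moments in place of sample moments. Let $\xi_i-\xi_j\sim\mathcal N(0,s^2I_q)$, with $s^2=2\sigma^2/q$. At nominal distance $t$, the squared distance has mean $M=t^2+qs^2$ and variance $4s^2t^2+2qs^4\ge2s^2M$. Cantelli's inequality therefore charges the pair at least $(1+M/2s^2)^{-1}$. Since $t^2\le qR^2$, summing over pairs forces $R\ge c\,\sigma n/\sqrt\gamma$ for large $n$.

For $q=3$, $p=2$ and fixed $r,\sigma,\gamma$, the comparison is as follows.

| Method | Order of the side |
|---|---|
| Pairwise Cantelli bounds, any risk allocation | at least $n$ |
| Any method valid for nonidentical distributions | at least $n^{5/6}$ |
| Cubic grid, exact worst-case risk | at least $n^{5/6}$ |
| Optimal formation | $n^{8/15}$ |

### B. Disturbance Known Through Samples

Call a single-step planner *valid* if it fails with probability at most $\gamma$ for every common distribution. Call it *nontrivial* if it returns a formation when all samples are zero. Planners are deterministic functions of the samples, and the lower bound below does not cover randomized ones.

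**Theorem 5.** *Let $R\ge16rn^{1/q}$ and $\gamma\le1/10$. The least $N_s$ for which there is a valid nontrivial planner with formations in $[0,R]^q$ satisfies*

$$N_s\asymp\frac1\gamma\max\{1,\ n^2(r/R)^q\}.$$

*Proof.* Let $G$ denote the maximum. Lemma 3 with $b=R/P$ gives $g\le CG$. Return this formation whenever $\hat\sigma^p\kappa(z)\le\gamma/2$. By Theorem 3, the planner is valid once $N_s+1\ge g/\gamma$.

Conversely, let $z$ be the formation returned on zero samples. Validity for zero disturbance forces $d_{(1)}\ge r$. Averaging $\rho_z$ over $[-R-r,R+r]^q$, and using $\max\rho_z\ge1$, gives $v\ne0$ with $\rho_z(v)\ge cG$. A ball of radius $r$ contains at most $3^q$ points of $z$. Hence the number $m$ of vehicles with a partner for $v$ is at least $3^{-q}cG$.

Let each error equal $v$ with probability $\theta=1/(2N_s+1)$, with zero disturbance otherwise. All samples vanish with probability at least $1/e$. By (2),

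$$\gamma\ge(0.3/e)\min\{1,m\theta\}.$$

Since $0.3/e>1/10$, this forces $2N_s+1\ge m/(10\gamma)$. ∎

For example, take $n=11^3=1331$, $q=3$, $p=2$ and $\gamma=0.05$, with no limit on space. There are $885{,}115$ pairs, so the reformulation in [1] needs more than $17.7$ million samples per vehicle at any separation. Under Assumption 1, use Lemma 3 with $P=11$ and $b=\max\{88r,\,12.4\hat\sigma\}$. Then $g=1$ and $\hat\sigma^2\kappa(z)\le1/38$. Theorem 3 certifies the risk level with $19$ pairs of samples in total.

## V. Conclusions and Future Work

For vehicles with independent disturbances from one unknown distribution, repeated relative positions determine the worst-case collision risk. At separations of at least four collision radii, a small displacement reduces that risk to a constant multiple of the level forced by the clearances. This gives a difference-of-convex reformulation whose loss in the risk budget is independent of the fleet size.

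The exact constant in (6) remains open. So does the corresponding theory for collisions between sampling instants, where one displaced vehicle may pass several others.

## Appendix

We use the local lemma in the following form [14], [15]. Consider finitely many events, each determined by some of a family of independent variables. Write $E'\sim E$ when two distinct events share a variable. Suppose weights $x(E)\in[0,1)$ satisfy

$$\mathbb P(E)\le x(E)\prod_{E'\sim E}(1-x(E')). \tag{9}$$

Then no event occurs with probability at least $\prod_E(1-x(E))$. Moreover, repeatedly resampling the variables of an occurring event takes at most $\sum_Ex(E)/(1-x(E))$ rounds in expectation.

### A. Proof of Theorem 1

The first claim follows from (4), Definition 1 and (1).

Now let $d_{(1)}\ge2r$. If $\rho_z(v)>0$, then $\|v\|>d_{(1)}-r$. Each vehicle has at most one partner for $v$, so exactly $\rho_z(v)$ vehicles have one. Put mass $\theta=\sigma^p/\|v\|^p\le\beta$ at $v$ and the rest at zero. Applying (2) and taking the supremum over $v$ gives the lower bound.

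For the upper bound, let $E_{ij}$ be the event that $i$ and $j$ collide. For fixed $i$, the balls $\mathbb B(z_i-z_j,r)$ are disjoint and miss $\mathbb B(0,d_{(1)}-r)$. Markov's inequality gives $\sum_j\mathbb P(E_{ij})\le\beta$.

Set $t=1+4\beta$ and $x(E_{ij})=t\,\mathbb P(E_{ij})$. For $\beta\le1/16$, we have $t(1-t\beta)^2\ge1$, which gives (9). We also have $t/(1-t\beta)\le1+6\beta$. The probability of no collision is therefore at least

$$\exp\Big(-\frac{t}{1-t\beta}\sum_{i<j}\mathbb P(E_{ij})\Big)\ge e^{-(1+6\beta)\sigma^p\kappa(z)} .$$

Finally, $1-e^{-au}\le a(1-e^{-u})$ for $a\ge1$ and $u\ge0$. ∎

### B. Proof of Theorem 2(b)

We first prove a rounding lemma whose error does not depend on $n$. Partition $\mathbb R^q$ into half-open cubes $Q$ of diameter $r$, and write $|Q|=\sup_{v\in Q}\|v\|$.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent, with values in bounded sets at mutual distance at least $s\ge2r$. Let $L(Q)$ count the ordered pairs $i\ne j$ with $Y_i-Y_j\in Q$, and let $\mu(Q)\ge\mathbb EL(Q)$. There is an outcome in which every cube with $|Q|\ge s$ satisfies*

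$$L(Q)\le36\mu(Q)+3(q+1)\log_2(|Q|/s)+9q+18 . \tag{10}$$

*All other cubes have $L(Q)=0$.*

*Proof.* The last claim follows from the separation. For $|Q|\ge s$, put

$$\ell_Q=\big\lceil12\mu(Q)+(q+1)\log_2(|Q|/s)+3q+6\big\rceil .$$

For each set of $\ell_Q$ ordered pairs on $2\ell_Q$ distinct vehicles, consider the event $E$ that all their differences lie in $Q$. Only finitely many such events are possible. Writing $\pi_{ij}(Q)=\mathbb P(Y_i-Y_j\in Q)$, the probability of $E$ is the product of the $\pi_{ij}(Q)$ over its pairs. Set $x(E)=4^{\ell_Q}\mathbb P(E)$.

Fix a vehicle $i$. Choosing first the pair that contains $i$ gives

$$\sum_{E\ni i}x(E)\le\sum_Q\sum_{j\ne i}\big(\pi_{ij}(Q)+\pi_{ji}(Q)\big)\frac{4^{\ell_Q}\mu(Q)^{\ell_Q-1}}{(\ell_Q-1)!}.$$

Since $(8\mu)^{\ell-1}/(\ell-1)!\le e^{8\mu}\le2^{12\mu}$, the last fraction is at most

$$8\cdot2^{12\mu(Q)-\ell_Q}\le8^{-q-1}(s/|Q|)^{q+1}.$$

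By comparison of volumes, at most $6^q2^{kq}$ of the $Y_j$ have distance in $[2^ks,2^{k+1}s)$ from $Y_i$. Hence

$$\sum_{E\ni i}x(E)\le\frac2{8^{q+1}}\,\mathbb E\sum_{j\ne i}\Big(\frac s{\|Y_i-Y_j\|}\Big)^{q+1}\le\frac{4\cdot6^q}{8^{q+1}}\le\frac12 .$$

An event involves $2\ell_Q$ vehicles, so the product in (9) is at least $2^{-2\ell_Q}$. Thus (9) holds, and some outcome avoids every event.

Because $Q$ has diameter less than $s$, each vehicle occurs at most once as a first entry and once as a second entry among the pairs counted by $L(Q)$. Each pair therefore meets at most two others. A greedy selection finds at least $L(Q)/3$ disjoint pairs. In the chosen outcome, $L(Q)\le3(\ell_Q-1)$, which implies (10). ∎

Whenever (10) fails, the greedy selection finds an event to resample. The expected number of rounds is at most $2\sum_Ex(E)\le n/2$, and each round sorts $n(n-1)$ differences into cubes.

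*Proof of Theorem 2(b).* Let $Y_i$ be independent and uniform on $\mathbb B(z_i,\eta\delta_i)$. Then

$$\|Y_i-Y_j\|\ge\tfrac12\|z_i-z_j\|\ge\tfrac12\max\{\delta_i,\delta_j\}. \tag{11}$$

So Lemma 4 applies with $s=\delta_{(1)}/2\ge2r$.

Fix $Q$ and put $t=2|Q|$. By (11), only vehicles with $\delta_i\le t$ contribute to $L(Q)$. Let $h$ be the sum of their densities, which have disjoint supports. The Cauchy–Schwarz inequality gives

$$\mathbb EL(Q)\le\int_Q\!\int h(x+v)h(x)\,dx\,dv\le r^q\!\int h^2=\frac{r^q}{\omega_q\eta^q}\sum_{\delta_i\le t}\delta_i^{-q}.$$

Write $F=\Phi(\delta)$. Since $\delta_{(m)}\ge\bar\delta_m$, we have $\delta_{(m)}^{p+q}\ge mr^q/F$. The last sum therefore has $M\le Ft^{p+q}/r^q$ terms, and

$$r^q\sum_{\delta_i\le t}\delta_i^{-q}\le r^q\sum_{m=1}^M\Big(\frac F{mr^q}\Big)^{q/(p+q)}\le\Big(1+\frac qp\Big)Ft^p .$$

We may thus take $\mu(Q)=C\eta^{-q}F|Q|^p$. The remaining terms of (10) are at most $C(|Q|/s)^p\le CF|Q|^p$. Lemma 4 gives a formation $y$ with $L(Q)\le C\eta^{-q}F|Q|^p$ for every $Q$.

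If $\rho_y(v)>0$, then $\|v\|>s-r\ge r$. The ball $\mathbb B(v,r)$ meets at most $C$ cubes, each with $|Q|\le\|v\|+2r\le3\|v\|$. Hence $\kappa(y)\le C_0\eta^{-q}F$, and Theorem 1 bounds the risk. ∎

### C. Proof of (6)

Write $\omega=\omega_3=4\pi/3$ and fix a small $\epsilon>0$.

*Lower bound.* Consider a safe formation in a cube of side $R$. By Theorem 2(a), the number of vehicles with clearance below any fixed $t$ is bounded independently of $n$. Delete them, which cannot increase the risk. For $t$ large enough, Theorem 1 shows that the remaining $n-O(1)$ vehicles satisfy

$$\kappa\le(1+\epsilon)\Gamma/\sigma^2=(1+\epsilon)\,\omega nr^3/\Lambda^5 .$$

Let $\varphi_a(v)$ be the volume of $\mathbb B(0,a)\cap\mathbb B(v,a)$. Then $\int\|v\|^2\varphi_a(v)\,dv=\frac65\omega^2a^8$. Also $\varphi_a(u)\le\varphi_{a+r}(v)$ whenever $\|u-v\|<r$. Therefore

$$\sum_{i<j}\varphi_a(z_i-z_j)\le\frac1{2\omega r^3}\int\rho_z(v)\varphi_{a+r}(v)\,dv\le\frac{3\kappa\omega(a+r)^8}{5r^3}.$$

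Take $a=\alpha\Lambda$ with $\alpha=0.68$. Bonferroni's inequality for the volume of $\bigcup_i\mathbb B(z_i,a)$ gives

$$(R+2a)^3\ge n\Lambda^3\Big(\omega\alpha^3-\tfrac35(1+\epsilon)\omega^2\alpha^8-o(1)\Big).$$

Since $\omega\alpha^3-\frac35\omega^2\alpha^8>0.835>0.94^3$, the lower bound follows.

*Upper bound.* Take $n$ sites of a cubic grid with $\lceil n^{1/3}\rceil$ sites per side and spacing $b=\frac54(1+\epsilon)\Lambda$. Add independent uniform offsets from $[0,4b/5]^3$. The points are at least $b/5$ apart and lie in a cube of side $\lceil n^{1/3}\rceil b$.

In units of $b$, each coordinate of a difference of offsets has density $T(u)=\frac{25}{16}(\frac45-|u|)_+$. We have

$$\sum_{k\in\mathbb Z}T(u-k)\le\tfrac54,\qquad\sum_{k\ne0}T(u-k)\le(\tfrac54)^3u^2 .$$

The first sum is periodic, convex on $[0,1]$, and equal to $5/4$ at the endpoints. For $|u|\le1$, the second equals $\frac{25}{16}(|u|-\frac15)_+$, and $|u|-\frac15\le\frac54u^2$. For $|u|>1$, its bound follows from the first.

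Every nonzero grid difference has a nonzero coordinate. The densities of all ordered differences at $v$ therefore sum to at most $n(5/4)^5\|v\|^2/b^5$.

Let $X_v$ count the ordered differences in $\mathbb B(v,(1+\epsilon)r)$. Uniformly for $\|v\|\ge b/6$,

$$\mathbb EX_v\le(1+o(1))(1+\epsilon)^{-2}\,\Gamma\|v\|^2/\sigma^2 .$$

Each vehicle has a bounded number of possible partners for a given $v$. So $X_v$ is a sum of indicators whose dependency graph has maximum degree less than an absolute constant $\Delta$. For such sums, [16, Theorem 2.3] gives

$$\mathbb P(X_v\ge\mathbb EX_v+u)\le\exp\Big(-\frac{8u^2}{25\Delta(\mathbb EX_v+u/3)}\Big).$$

Since $b^2$ is of order $n^{2/5}$, the probability that $X_v>(1+\epsilon)^{-3/2}\Gamma\|v\|^2/\sigma^2$ is $\exp(-\Omega(n^{2/5}))$.

Take a union bound over an $\epsilon r$-net, of size polynomial in $n$, of the region where $\rho_z$ can be nonzero. For large $n$, some outcome has $\sigma^2\kappa(z)\le\Gamma/(1+\epsilon)$. Its separation tends to infinity, so Theorem 1 gives

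$$\operatorname{Risk}(z)\le(1+o(1))\big(1-e^{-\Gamma/(1+\epsilon)}\big)<\gamma .$$

Letting $\epsilon\to0$ completes the proof. ∎
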